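\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\sur}{\mathrm{sur}}

\begin{document}
\title{The Chromatic Number of the Plane with Finitely Many Forbidden
Distances Is Not Computable\\
{\small (with Applications to Second-Order Symbol Elimination)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Forbidden Distances and Symbol Elimination}
\institute{}
\maketitle

\begin{abstract}
We study existential second-order sentences whose constraints refer to
distances in the Euclidean plane. A basic family of such sentences states
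that the plane can be colored with $k$ colors so that no two points of the
same color have a distance in a given finite set $D$. For one distance this
is the Hadwiger--Nelson problem. We prove that the problem is undecidable,
and in fact $\Pi^0_1$-complete, when both $k$ and $D$ (a set of square roots
of integers) are part of the input. It remains undecidable for measurable
colorings and for finitely many forbidden intervals with integer endpoints.
The proof rests on a rigidity theorem: for suitable forbidden distances, every
optimal coloring has a crystalline structure and encodes a Wang tiling. It
follows that over the Euclidean plane no algorithm computes weakest parameter
constraints for all monadic two-variable clause sets, not even for those which
describe channel assignment in wireless networks.
\end{abstract}

\section{Introduction}

This work started from the analysis of wireless network models by Peuter,
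Marohn and Sofronie-Stokkermans \cite{PMS}. They describe networks by clauses
whose constraints compare distances with parameters, and eliminate
existentially quantified predicates by constrained resolution. When saturation
terminates and the background theory is suitable, they can check entailment and
compute weakest constraints on the parameters. Their theories of distances
consist of some or all of the metric axioms. They also point out that the nodes
of a network are often points in Euclidean space, and they ask how clause sets
with infinite saturations can be handled.

\smallskip\noindent
We show that in the Euclidean plane no method covers all such clause sets. The
obstacle appears already for coloring, where the shape of the clauses is fixed
and only the number of colors and the forbidden distances can be chosen. Let
$\chi(D)$ be the least number of colors for which the plane has a coloring
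without two points of the same color at a distance in $D$. We prove the
following results.
\begin{itemize}
\item The function $\chi$ is not computable on finite sets of square roots of
integers. Given $k$ and such a set $D$, the question whether $\chi(D)\le k$ is
$\Pi^0_1$-complete (Theorem~\ref{main}, Corollary~\ref{cor:chi}).
\item For the sets $D$ which we construct from solvable domino problems we
determine $\chi(D)$ exactly. The lower bound comes from a rigidity theorem which
needs no regularity assumption on the coloring (Theorem~\ref{rigidity}).
\item For the corresponding clauses over the Euclidean plane, with unboundedly
many predicates and parameters, there is no algorithm for symbol elimination and
no computable bound on the size of counterexamples (Corollary~\ref{cor:soqe}).
\end{itemize}

\noindent{\em Related work.}
Second-order quantifier elimination by resolution was proposed in \cite{GO}.
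Arithmetic with uninterpreted unary predicates is undecidable
\cite{Halpern,HVW}, and so is colorability of doubly periodic graphs
\cite{Burr}. In these problems the clauses, respectively the graph, can be
designed freely. Here the vertex set is always the whole plane, and a forbidden
distance acts at all positions and in all directions. Two results point the
other way. Bukh \cite{Bukh} showed that the largest density of a measurable set
avoiding finitely many distances is computable, and Schmerl \cite{Schmerl} that
colorability of algebraic hypergraphs with a given infinite number of colors is
decidable.

\smallskip\noindent
Few values of $\chi$ are known. De Grey \cite{deGrey} proved $\chi(\{1\})\ge5$,
and a recent preprint \cite{OpenAI} shows $\chi(\{1\})\in\{6,7\}$. For recent
work which includes several distances see Davies \cite{Davies}. For certain
intervals $D$, the values $7$ and $9$ were established by Exoo \cite{Exoo} and by
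Chybowska-Sok\'o{\l}, Junosza-Szaniawski and W\k{e}sek \cite{CJW}. We know of no
earlier undecidability result for $\chi$.

\smallskip\noindent
Several ideas in the proof are borrowed. Points at which three colors meet are a
standard tool for lower bounds (see \cite{CJW} for the history). Comparing a
covering with inscribed polygons, and a packing with Voronoi cells, is classical
\cite{FT}. Charging small errors to defects is familiar from crystallization
\cite{Theil}, and our use of upper and lower distance bounds from tensegrities
\cite{RW}. Encodings by group-valued functions are used for translational
tilings in \cite{GT}.

\medskip\noindent{\em Structure of the paper.}
Section~\ref{motivation} describes the problem and states the main theorem.
Section~\ref{encoding} constructs the forbidden distances.
Section~\ref{covering} bounds the area which a piece of a color class can cover,
and Section~\ref{packing} the room which it needs. Section~\ref{undecidability}
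compares the two bounds and derives the results. Section~\ref{conclusions} lists
open questions.

\section{Motivation}\label{motivation}

\noindent{\bf Channel assignment.}
Suppose that two transmitters interfere if they use the same channel and their
distance lies in one of the intervals $[r_j,r'_j]$, where $0<r_j\le r'_j$ and
$1\le j\le m$ (cf.\ \cite{Hale}). In the notation of \cite{PMS}, where
$\phi\,||\,C$ stands for the universal closure of $\phi\rightarrow C$, a plan
with $k$ channels is a model of the following set $N_{k,m}$ of clauses:
\[
\top\;||\;P_1(u)\vee\dots\vee P_k(u),\qquad
r_j\le d(u,v)\le r'_j\;||\;\neg P_i(u)\vee\neg P_i(v)\quad(i\le k,\ j\le m).
\]
We would like to eliminate the predicates from $\exists P_1\dots P_k\,N_{k,m}$
and obtain the weakest constraint on the parameters under which a plan exists.
If $d$ is only assumed to be a metric, no values of the parameters guarantee
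this, because $k+1$ points can have mutual distance $r_1$. So the geometry of
the plane matters.

\medskip\noindent{\bf Class inclusion.}
Let $\pi(u,v)$ be the disjunction of the $m$ distance constraints. The inclusion
axiom $\pi(u,v)\rightarrow E(u,v)$ and the exclusion axiom
$\neg\pi(u,v)\rightarrow\neg E(u,v)$ define a class ${\bf C}(\overline r)$ of
graphs on finite sets of points in the plane. By the theorem of de Bruijn and
Erd\H os \cite{dBE}, a graph is $k$-colorable iff all its finite subgraphs are.
Hence the plane satisfies $\exists P_1\dots P_k\,N_{k,m}$ iff
${\bf C}(\overline r)$ is included in the class of $k$-colorable graphs.

\medskip\noindent{\bf The main theorem.}
A set {\em avoids} $D$ if no two of its points have a distance in $D$. A coloring
avoids $D$ if all its color classes do. The question whether a finite set of Wang
tiles tiles $\ZZ^2$ is $\Pi^0_1$-complete \cite{Berger}.

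\begin{thm}\label{main}
From a non-empty finite set $W$ of Wang tiles one can compute an integer $k$, a
finite set $D_0$ of square roots of positive integers and a rational
$\epsilon>0$ such that:
\begin{itemize}
\item[(1)] $\chi(D_0)\ge k$.
\item[(2)] If $W$ tiles $\ZZ^2$, then some $k$-coloring of the plane avoids all
distances within $\epsilon$ of $D_0$. It is constant on the interiors of the
tiles of a regular hexagonal tiling.
\item[(3)] If $W$ does not tile $\ZZ^2$, then $\chi(D_0)>k$.
\end{itemize}
\end{thm}

\noindent
In the intended colorings a color class has three levels. Nineteen hexagonal
{\em cells} form a {\em patch}, seven patches form a {\em block}, and the blocks
lie on a triangular lattice. The size of a block encodes a symbol. The main work
is to show that every $k$-coloring looks like this. A density estimate with an
error term would not be enough, since a tile set which does not tile can have
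tilings with very few mistakes. We therefore need estimates which are exact for
the intended colorings and which penalize every deviation linearly.

\section{Encoding tilings by distances}\label{encoding}

\noindent{\bf Notation.}
We identify the plane with $\mathbb C$ and write $\langle x,y\rangle$ for the
scalar product, $|S|$ for the area of a set $S$, and $[t\pm s]$ for $[t-s,t+s]$.
Let $\zeta=e^{i\pi/3}$. Let $\TT=\ZZ+\ZZ\zeta$ be the triangular lattice, $U$ the
set of its six unit vectors, and $U_0=\{1,\zeta^2,\zeta^4\}$. The Voronoi cell
$H$ of $\TT$ at $0$ is a closed regular hexagon of width $1$. Its side length and
circumradius are $\sigma=1/\sqrt3$, and its area is $h=\sqrt3/2$.

\subsection{A symmetric form of the domino problem}

\begin{defi}
A {\em system} consists of an abelian group $\Sigma$ whose order $q$ is a power
of $5$, and two symmetric, irreflexive, translation invariant relations $E_1,E_2$
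on $\Sigma$. A {\em solution} is a map $f:\TT\to\Sigma$ with $(f(x),f(y))\in E_1$
whenever $|x-y|=1$, and $(f(x),f(y))\in E_2$ whenever $|x-y|=\sqrt3$.
\end{defi}

\begin{lem}\label{system}
From $W$ one can compute a system which has a solution iff $W$ tiles $\ZZ^2$.
\end{lem}
{\em Proof:}
Let $V=W\times\TT/5\TT$. Let $F_1$ contain the pairs $((w,p),(w',p'))$ with
$p'-p\in U$ such that, if $p'-p$ is $1,\zeta,-1$ or $-\zeta$, then $w'$ fits to
the right of, above, to the left of or below $w$, respectively. Let $F_2$ contain
the pairs with $p\neq p'$. A tiling $x\mapsto w(x)$ of $\TT\cong\ZZ^2$ gives a
map $f_0(x)=(w(x),x)$ which respects $F_1$ at distance $1$ and $F_2$ at distance
$\sqrt3$. Conversely, let $f_0:\TT\to V$ respect $F_1$ and $F_2$. In $\TT/5\TT$
every edge lies in exactly two triangles, and the second component of $f_0$ maps
the two triangles on an edge to different triangles. So this component is
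determined by its values on one triangle, and it is the reduction modulo $5$ of
an isometry $\iota$ of $\TT$. The first component of $f_0\circ\iota^{-1}$ is a
tiling.

Let $\Sigma=\mathbb F_5^V$, with basis vectors $[v]$. Put $(a,b)\in E_j$ iff
$a-b=[v]-[v']$ for some $(v,v')\in F_j$. Every $f_0$ as above gives the solution
$x\mapsto[f_0(x)]$. For the converse, call $[v]-[v']$ with $v\ne v'$ a root. Two
different roots differ by a root only if they have the same first index or the
same second index. Hence a set of at least three elements whose differences are
roots has the form $\{c+s[v]\mid v\in V'\}$, for a unique $c\in\Sigma$ and a
unique $s=\pm1$. For a solution $f$ this applies to the image of every unit
triangle, and of every pair of triangles with a common edge. So $c$ and $s$ are
the same for all triangles, and $f(x)=c+s[f_0(x)]$ for a map $f_0$ which respects
$F_1$ and $F_2$. \QED

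\subsection{The forbidden distances}

Fix a system and number the elements of $\Sigma$ by $1,\dots,q$. For positive
integers $L,n_0,n_1,\dots,n_q$ put
\[
\beta=19\sqrt3,\quad T=300(L+q),\quad t_a=\beta n_a,\quad R=\beta n_0,\quad
k=\frac{R^2}{133}=\frac{57n_0^2}{7}.
\]
The tuple $(L,n_0,\dots,n_q)$ is {\em admissible} if
\begin{gather*}
L\equiv1\ (\mathrm{mod}\ 19),\quad 7q\mid n_0,\quad
n_a\equiv1\ (\mathrm{mod}\ 7),\quad n_a\equiv a\ (\mathrm{mod}\ q)\quad(a\ge1),\\
L\ge20,\qquad t_1\ge T^2,\qquad t_{a+1}\ge100\,t_a,\qquad R\ge t_q^3 .
\end{gather*}
We will often use that, for a unit vector $e$,
\begin{equation}\label{flat}
0\le|te+x|-t-\langle e,x\rangle\le|x|^2/t\qquad\text{if }|x|\le t/2.
\end{equation}
In particular the error is less than $1$ if $t\ge R/2$ and $|x|\le10t_q$.

Let $\Gamma$ be the set of the 19 points $p\in\TT$ with $|p|\le2$. The
{\em ideal patch} is $G_0=L\Gamma+H$, and its {\em axes} are the directions in
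$iU$. Its diameter is less than $4L+2$. With $M=\sqrt3L+\sigma$, its convex hull
is the polygon with the twelve vertices $u(M\pm iL)$, $u\in iU$. So if $u$ is an
axis and $t>2M$, all distances between $G_0$ and $G_0+tu$ lie in
\[
I(t)=\Big[\,t-2M,\ \sqrt{(t+2M)^2+4L^2}\,\Big].
\]
For $t\ge t_1$ we have $I(t)\subseteq[t\pm5L]$. Let $J=\{\pm1,\pm\frac12\}$. The
allowed distances are:
\begin{align*}
A_1={}&[0,2\sigma]\cup\bigcup_{j=1}^4\Big[jL-1,\sqrt{(jL+1)^2+\sigma^2}\Big]
 \cup\bigcup_{n\in\{3,7,12,13\}}[\sqrt nL\pm2],\\
A_2={}&\bigcup_a\Big(I(t_a)\cup\{t\mid100L\le|t-t_a|\le T\}
 \cup[\sqrt3t_a\pm T]\cup[2t_a\pm T]\Big),\\
A_3={}&I(R)\cup\bigcup_{a,\ x\in J}[R+xt_a\pm T]
 \cup\bigcup_{(a,b)\in E_1}I(R-t_a-t_b)\\
&\cup\bigcup_{(a,b)\in E_1}\ \bigcup_{(x,y)\in J^2\setminus\{(-1,-1)\}}
 [R+xt_a+yt_b\pm5L],\\
A_4={}&\Big\{t\ge\tfrac32R\ \Big|\
 \big|t-\sqrt3R-\tfrac{\sqrt3}2(t_a+t_b)\big|\ge1
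 \text{ for all }(a,b)\notin E_2\Big\}.
\end{align*}
Let $D=(0,\infty)\setminus(A_1\cup A_2\cup A_3\cup A_4)$. This is a finite union
of open subintervals of $(0,2R)$ with algebraic endpoints. The set $D_0$ will be
obtained by rescaling a finite subset of $D$.

\begin{lem}\label{complete}
If the system has a solution then, for every admissible tuple, the hexagons
$p+H$, $p\in\TT$, can be divided into $k$ families whose unions avoid $D$.
\end{lem}
{\em Proof:}
The ideal $\Lambda_1=(3+2\zeta)\TT$ has index $19$, and its non-zero elements
have length at least $\sqrt{19}>4$. So $\Gamma$ is a complete system of residues
modulo $\Lambda_1$, and so is $L\Gamma$. Thus the translates of $G_0$ by
$\Lambda_1$ tile the plane. The lattice $i\beta\TT=19(2\zeta-1)\TT$ has index
$57$ in $\Lambda_1$.

Let $\Lambda_2$ be the kernel of the map $\TT\to\ZZ_7\times\ZZ_q$,
$x+y\zeta\mapsto(x+3y,x+2y)$. The images of the six vectors in $U$ have the six
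non-zero first coordinates, and their second coordinates are invertible. Put
$o_g=7(L+g)$ for $1\le g\le q$. Then
$Y=\{o_1,\dots,o_q\}\cup n_1U\cup\dots\cup n_qU$ is mapped bijectively onto
$\ZZ_7\times\ZZ_q$. Moreover $n_0\TT\subseteq\Lambda_2$.

The colors are the pairs $(c_1+i\beta c_2,\,g)$, where $c_1$ runs through
representatives of $\Lambda_1/i\beta\TT$, $c_2$ through representatives of
$\Lambda_2/n_0\TT$, and $g$ through $\Sigma$. There are
$57\cdot\frac{n_0^2}{7q}\cdot q=k$ of them. Let $f$ be a solution. For each
$x\in\TT$, the color $(c,g)$ receives the seven translates of $G_0$ with centers
\[
c+i\beta(n_0x+o_g)\quad\text{and}\quad c+i\beta(n_0x+n_au)\ \ (u\in U),
\qquad\text{where }a=g+f(x)\text{ in }\Sigma .
\]
We call the first one the middle patch and the others the ring. For fixed $c$ and
$x$, as $g$ varies, these centers run through $c+i\beta(n_0x+Y)$. So every point
of $\Lambda_1$ is used exactly once.

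We check the distances within one color, using (\ref{flat}). Within a patch they
lie in $A_1$. For fixed $x$, consecutive ring patches give distances in $I(t_a)$,
and the other pairs of ring patches give distances within $5L$ of $\sqrt3t_a$ or
$2t_a$. The projections of $i\beta o_g$ on the axes have absolute values between
$115L$ and $231(L+q)$. So the distances $t$ between the middle patch and the ring
satisfy $100L\le|t-t_a|\le T$.

Now let $x\ne x'$ and $b=g+f(x')$. If $|x-x'|=1$, then $(a,b)\in E_1$. The two
middle patches give distances in $I(R)$, and the two closest ring patches give
distances in $I(R-t_a-t_b)$. The remaining pairs give distances in the other
intervals of $A_3$. If $|x-x'|=\sqrt3$, then $(a,b)\in E_2$, and all distances
are within $T$ of numbers $\sqrt3R+\frac{\sqrt3}2(yt_a+y't_b)$ with
$y,y'\in\{0,\pm1\}$. They lie in $A_4$, because
$|yt_a+y't_b-t_{a'}-t_{b'}|\ge t_1/2$ unless $\{a',b'\}=\{a,b\}$. If
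$|x-x'|\ge2$, the distances exceed $2R-3t_q$ and lie in $A_4$ as well. \QED

\subsection{Cells, patches and blocks}

Let $X$ be any set which avoids $D$. For $t\in\{2\sigma,5L,3t_q\}$ we have
$(t,2t]\subseteq D$. So having distance at most $t$ is an equivalence relation on
$X$. Its classes are the {\em cells}, {\em patches} and {\em blocks} of $X$,
respectively. The distances between two different blocks either all lie in $A_3$
or are all at least $\frac32R$. In the first case the blocks are
{\em neighbors}. The {\em symbol} $s(B)$ of a block $B$ is the least $a$ such
that $B$ has diameter at most $3t_a$.

\begin{defi}
A block $B$ is {\em sound} if its neighbors form an induced cycle of length six
in the neighbor graph, $(s(B),s(B'))\in E_1$ for every neighbor $B'$, and
$(s(B'),s(B''))\in E_2$ whenever $B'$ and $B''$ are two steps apart on the cycle.
\end{defi}

\begin{thm}[Rigidity]\label{rigidity}
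Every system has an admissible tuple with the following property. If closed sets
$X_1,\dots,X_k$ avoid $D$ and cover the plane, then every block of every $X_j$ is
sound. Moreover, every patch of $X_j$ contains a disk of radius $\frac14$ which
meets none of the other sets.
\end{thm}

\noindent
The proof is completed in Section~\ref{undecidability}. Until then,
$X_1,\dots,X_k$ is such a cover, and cells, patches and blocks of different $X_j$
are regarded as different objects. We choose first $L$, then $n_1,\dots,n_q$, and
finally $n_0$. None of these choices depends on the cover.

\section{Covering the plane with patches}\label{covering}

Only $A_1$ plays a role in this section. The letters $c$ and $K$ denote positive
absolute constants which may change from line to line, and the constants in
$O(\cdot)$ are absolute too. The cells are compact and form a locally finite cover
of the plane. A patch has at most $K$ cells.

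\subsection{Replacing cells by polygons}

For every maximal family of cells with a common point, choose one common point.
Let $P_C$ be the convex hull of the points chosen for the families which contain
the cell $C$. Note that the vertices of $P_C$ belong to $C$.

\begin{lem}\label{polygons}
The polygons $P_C$ cover the plane.
\end{lem}
{\em Proof:}
Every point $x$ has a neighborhood which meets only cells containing $x$.
Triangulate a large triangle so finely that every simplex has diameter at most
$1$ and lies in such a neighborhood. Label every vertex $v$ with a cell
$C_v\ni v$. The labels of a simplex have a common point, so they belong to a
maximal family. Send the barycenter of the simplex to the point chosen for one
such family, and extend this map affinely over the barycentric subdivision. A
triangle of the subdivision which contains the original vertex $v$ is mapped into
$P_{C_v}$. The map is continuous and moves no point by more than $3$. By
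Brouwer's theorem its image contains every point of the large triangle at distance
more than $3$ from the boundary. \QED

\medskip\noindent
Enumerate the cells, and let $P^\circ_C$ be $P_C$ without the polygons of earlier
cells. The sets $P^\circ_C$ partition the plane. For a patch $G$ put
\[
\loss(G)=19h-\sum_{C\subseteq G}|P^\circ_C| .
\]
Here and below, $C\subseteq G$ means that $C$ is one of the cells of $G$.

\subsection{Patches of almost maximal area}

\begin{lem}\label{lattice}
A planar set $S$ of at least $16$ points, whose non-zero squared distances lie in
$\{1,3,4,7,9,12,13,16\}$, is congruent to a subset of $\TT$.
\end{lem}
{\em Proof:}
In the group $\Lambda$ generated by $S-S$, all squared lengths and all doubled
scalar products are integers. A line contains at most five points of $S$. So
$\Lambda$ is a lattice of rank two. Points of $S$ in the same class modulo
$3\Lambda$ differ by three times a unit vector. There are only nine classes, so
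$\Lambda$ contains a unit vector $e$. Let $e,e'$ be a basis, and let $s$ be the
spacing of the lattice lines parallel to $e$. Then
$4s^2=4|e'|^2-(2\langle e,e'\rangle)^2$ is $3$, $4$ or at least $7$. In the first
case $\Lambda$ is congruent to $\TT$.

In the second case $\Lambda$ is a square lattice. No squared distance in $S$ is
$2$ modulo $4$, so $S$ meets at most two classes modulo $2\Lambda$. Then $S-S$
does not generate $\Lambda$, a contradiction. In the third case $\pm e$ are the
only unit vectors, so each class modulo $3\Lambda$ contains at most two points of
$S$. Hence $S$ contains seven disjoint pairs $\{x,x+3e\}$. They occupy at least
four lines, two of which are at least $3s$ apart. This gives a squared distance
of at least $9s^2+9>16$, again a contradiction. \QED

\begin{lem}\label{soft}
For a sequence of patches $G$ with $L\to\infty$ we have
$\sum_{C\subseteq G}|\conv C|\le19h+o(1)$. If the sum tends to $19h$, then
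eventually $G$ has $19$ cells, and their convex hulls have Hausdorff distance
$o(1)$ from the hexagons of a congruent copy of $G_0$.
\end{lem}
{\em Proof:}
We may pass to subsequences and apply isometries. Choose one point in each cell.
After division by $L$, these points converge to a set $S$ whose squared distances
are as in Lemma~\ref{lattice}. The convex hulls of the cells, translated to the
origin, converge to convex sets $Q_p$ ($p\in S$) of diameter at most $2\sigma$.
By the isodiametric inequality $|Q_p|\le\pi/3$. As $15\pi/3<19h$, we may assume
that $S$ has at least $16$ points, and hence that $S\subseteq\TT$.

Let $\omega_e$ be the width of a convex set $Q$ in direction $e\in U_0$. Its six
supporting lines form two opposite equilateral triangles, whose heights satisfy
$h_++h_-=\sum_e\omega_e$. Their intersection is obtained from the first triangle
by removing corners of heights $h_+-\omega_e$. Therefore
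\begin{equation}\label{width}
|Q|\le\frac{2h_+h_--\sum_e\omega_e^2}{\sqrt3}\le\frac h3\sum_e\omega_e^2 .
\end{equation}
If all $\omega_e$ are $1$, equality holds only for translates of $H$.

A {\em row} is a line of $\TT$ parallel to some $e\in U_0$. If $p\ne p'$ lie in
such a row, the distances between their cells lie in an interval of length
$2+o(1)$. By (\ref{flat}), $\omega_e(Q_p)+\omega_e(Q_{p'})\le2$. Consider $n\ge3$
positions in a row, and give width $0$ to the positions outside $S$. Their
squared widths add up to at most $n$, with equality only if all widths are $1$.
Indeed, if the largest width is $1+t$ with $0<t\le2\sigma-1<\frac23$, the sum is
at most $(1+t)^2+(n-1)(1-t)^2<n$.

Since $S$ has diameter at most $4$, it lies in five consecutive rows of each
direction. Numbering the rows, we embed $S$ into
$\{(x,y,z)\in\{0,\dots,4\}^3\mid x+y+z=j\}$ for some $j$, and by symmetry we can
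take $j\le6$. For $j\le4$ this set has at most $15$ points. For $j=5$ its rows
have $4,5,4,3,2$ points in each direction, and (\ref{width}) gives
$\sum_p|Q_p|\le(16+\frac83)h<19h$. For $j=6$ the set is a translate of $\Gamma$,
with rows of $3,4,5,4,3$ points. Then $\sum_p|Q_p|\le19h$, and equality forces
all $19$ positions to be occupied by translates of $H$.

In this case, the cells at adjacent positions have distances in
$[L-1,L+1+o(1)]$. So the hexagons approximating them have centers at distance
$L+o(1)$. Going through $\Gamma$ triangle by triangle, we find that the centers
are within $o(1)$ of a congruent copy of $L\Gamma$. \QED

\medskip\noindent
Given $\kappa>0$, a patch is {\em good} if its loss is at most $\kappa$. Two
patches, of any colors, are {\em close} if their distance is at most $5$. A patch
is {\em regular} if all patches close to it, including itself, are good.

\begin{lem}\label{honeycomb}
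For every $\eta>0$ there is a $\kappa>0$ such that, for all large $L$:
\begin{itemize}
\item[(1)] Every patch is close to at most $K$ good patches.
\item[(2)] The polygons of a regular patch $G$ are hexagons $P_p$ ($p\in\Gamma$).
Their vertices $y_{p,v}$ can be indexed by the vertices $v$ of $H$ so that
\[
\varepsilon(G):=\min_{\iota}\max_{p,v}|y_{p,v}-\iota(Lp+v)|\le\eta,
\]
where $\iota$ ranges over isometries. For a minimizing $\iota$, the disk of
radius $\frac14$ around $\iota(0)$ lies in a cell of $G$ and meets no other cell.
\item[(3)] If all patches close to $G$ are regular, then every $y_{p,v}$ is a
common vertex of $P_p$ and two more hexagons of these patches. Any two of the
three share a side ending at $y_{p,v}$.
\end{itemize}
\end{lem}
{\em Proof:}
It suffices to prove the statements along sequences with $\kappa\to0$ and
$L\to\infty$. By Lemma~\ref{soft}, every cell $C$ of a good patch has a convex
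hull within $o(1)$ of a congruent copy of $H$, and $|P^\circ_C|=h-o(1)$. The sets
$P^\circ_C$ are disjoint, which gives (1).

Let $C$ be a cell of a regular patch, and consider the disk of radius $5$ around
a point of $C$. Along a subsequence, the convex hulls of the cells meeting this
disk converge to finitely many copies of $H$. These have disjoint interiors and
cover the disk. At a vertex of the limit of $C$, angles of $120^\circ$ and
$180^\circ$ must fill the remaining $240^\circ$. So this hexagon is surrounded by
six others as in the honeycomb. Let $C_1,\dots,C_6$ be the corresponding cells, in
cyclic order. Eventually no other cell meets $C$, and non-consecutive $C_j$ are
disjoint.

Consider the triangle spanned by the centers of the limits of $C$, $C_j$ and
$C_{j+1}$. Eventually each of its faces is covered by the cells which belong to
the vertices of that face. By the lemma of Knaster, Kuratowski and Mazurkiewicz
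\cite{KKM}, these three closed sets have a common point. So the maximal families
containing $C$ are exactly the six triples $\{C,C_j,C_{j+1}\}$, and their chosen
points converge to the vertices of the limit of $C$. Together with
Lemma~\ref{soft} this gives (2). For (3), note that the points of the two triples
containing $C$ and $C_j$ are consecutive vertices of both $P_C$ and $P_{C_j}$.
\QED

\medskip\noindent
For each regular $G$ fix a minimizing $\iota$. The {\em center} and the
{\em axes} of $G$ are those of $\iota(G_0)$.

\subsection{A sharp estimate}

Lemma~\ref{soft} has an error term. For regular patches we now replace it by an
error proportional to $\varepsilon(G)$.

\begin{lem}\label{linear}
If $\eta$ is small enough and $L$ is large enough, there are numbers
$\lambda(G)\ge0$, for the regular patches $G$, such that:
\begin{itemize}
\item[(1)] $\sum_p|P_p|\le19h-c\lambda(G)+K\varepsilon(G)/L$.
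\item[(2)] If all patches $G'$ close to $G$ are regular, then
$\varepsilon(G)\le K\sum_{G'}\lambda(G')$.
\end{itemize}
\end{lem}
{\em Proof:}
Assume that $\iota$ is the identity. Write $\varepsilon=\varepsilon(G)$ and
$\xi_{p,v}=y_{p,v}-Lp-v$. Fix $e\in U_0$. Let $r^\pm_p$ and $l^\pm_p$ be the
values of $\langle e,\xi_{p,v}\rangle$ at $v=e(1\pm i\sigma)/2$ and at
$v=e(-1\pm i\sigma)/2$, respectively. Let $p$ and $p'=p+je$ be points of
$\Gamma$, where $j\ge1$. In the ideal patch, facing vertices of these two
hexagons have the smallest allowed distance $jL-1$. Diagonally opposite outer
vertices have the largest allowed distance $\sqrt{(jL+1)^2+\sigma^2}$. The
directions of these pairs differ from $e$ by $O(1/L)$. Hence the four
{\em slacks}
\[
l^+_{p'}-r^+_p,\qquad l^-_{p'}-r^-_p,\qquad l^-_p-r^+_{p'},\qquad l^+_p-r^-_{p'}
\]
are at least $-K\varepsilon/L$. Let $\lambda=\lambda(G)$ be the sum of the
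absolute values of the slacks, over all $e$, $p$ and $p'$.

\smallskip\noindent
(1) Put $\Omega_{p,e}=r^+_p+r^-_p-l^+_p-l^-_p$. The four slacks add up to
$-\Omega_{p,e}-\Omega_{p',e}$. Summing over all pairs, with weight $1/(n-1)$ in a
row of $n$ points, gives
\begin{equation}\label{slack}
\sum_{p,e}\Omega_{p,e}\le-c\lambda+K\varepsilon/L .
\end{equation}
For three points of a row, numbered $1,2,3$ in direction $e$, any two consecutive
terms of the list
\[
l_2^+,\ r_1^+,\ l_3^+,\ r_2^+,\ l_1^-,\ r_3^+,\ l_2^-,\ r_1^-,\ l_3^-,\ r_2^-,\
l_1^+,\ r_3^-
\]
differ by a slack. Every row of $\Gamma$ has at least three points. So all
numbers $r^\pm_p,l^\pm_p$ of a row agree up to $O(\lambda)$. Choose one of them in
each row, and denote it by $s_{p,e}$ for all $p$ in that row. Then the vertices of
$P_p$ are within $O(\lambda)$ of those of the hexagon
\[
P'_p=\{x\mid|\langle e,x-Lp\rangle-s_{p,e}|\le\tfrac12\text{ for all }e\in U_0\}.
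\]
The area of a polygon is quadratic in its vertices. Here
\[
|P_p|=h+\frac\sigma2\sum_e\Omega_{p,e}+\Phi\big((\xi_{p,v})_v\big)
\]
for a fixed quadratic form $\Phi$. For $P'_p$ the linear term vanishes, and
$|P'_p|\le h$ by (\ref{width}). So $\Phi$ is at most $0$ for $P'_p$, and at most
$K\lambda\varepsilon$ for $P_p$. With (\ref{slack}) and $\varepsilon\le\eta$ this
gives (1).

\smallskip\noindent
(2) Let $\lambda^*=\sum_{G'}\lambda(G')$. Write
$s_{p,e}=\langle e,b_p\rangle+\gamma_p$, with $b_p\in\mathbb C$ and
$\gamma_p\in\mathbb R$. The sides of $P'_p$ have lengths
$\sigma+2\sqrt3\gamma_p$ and $\sigma-2\sqrt3\gamma_p$, alternately. So two
consecutive sides of $P_p$ have total length $2\sigma+O(\lambda)$, and the
analogous statement holds in every $G'$. By Lemma~\ref{honeycomb}(3), any two of
the three sides at a vertex have total length $2\sigma+O(\lambda^*)$. Hence each
has length $\sigma+O(\lambda^*)$, and $\gamma_p=O(\lambda^*)$.

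It follows that $\xi_{p,v}=b_p+O(\lambda^*)$ and that
$\langle e,b_{p+e}-b_p\rangle=O(\lambda^*)$ on all unit edges of $\Gamma$. The
solutions of the homogeneous equations $\langle e,b_{p+e}-b_p\rangle=0$ are the
infinitesimal motions $p\mapsto b+i\theta p$, as one sees triangle by triangle.
Projecting onto them, we get $b_p=b+i\theta p+O(\lambda^*)$ with
$b,\theta=O(\varepsilon)$. The isometry $x\mapsto b+\exp(i\theta/L)x$ moves
$Lp+v$ by $b+i\theta p+O(\varepsilon/L)$. By the minimality of $\varepsilon$ we
obtain $\varepsilon\le K\lambda^*+K\varepsilon/L$, and (2) follows. \QED

\medskip\noindent
Fix $\eta$ as in Lemma~\ref{linear}, and then $\kappa$ as in
Lemma~\ref{honeycomb}. The {\em deviation} of a patch $G$ is
\[
\Delta(G)=\varepsilon(G)+\sum_{C\subseteq G}|P_C\setminus P^\circ_C|
\quad\text{if $G$ is regular},\qquad\Delta(G)=1\quad\text{otherwise}.
\]

\begin{lem}\label{stage1}
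Let $L$ be large enough. Let $w$ be positive summable weights on the patches,
with $w(G)\le2w(G')$ whenever $G$ and $G'$ are close. Then
$\sum_Gw(G)\loss(G)\ge c\sum_Gw(G)\Delta(G)$.
\end{lem}
{\em Proof:}
Let $b$ be the total weight of the patches which are not good. By
Lemma~\ref{honeycomb}(1), the non-regular patches have total weight at most $Kb$,
and so do the regular patches close to them. Let $S_\varepsilon$, $S_\lambda$ and
$S_\circ$ be the weighted sums, over all regular patches, of $\varepsilon(G)$,
$\lambda(G)$ and $\sum_C|P_C\setminus P^\circ_C|$. Lemma~\ref{linear}(2) gives
$S_\varepsilon\le K(S_\lambda+b)$.

A patch which is not good has loss more than $\kappa$. For good non-regular
patches we use Lemma~\ref{soft}, and for regular ones Lemma~\ref{linear}(1).
Thus, as $L\to\infty$,
\[
\sum_Gw(G)\loss(G)\ge(\kappa-o(1))\,b+cS_\lambda-KS_\varepsilon/L+S_\circ .
\]
For large $L$ this is at least a positive multiple of $b+S_\lambda+S_\circ$. On
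the other hand $\sum_Gw(G)\Delta(G)\le K(b+S_\lambda+S_\circ)$. \QED

\medskip\noindent
From now on $L\equiv1\pmod{19}$, $L\ge20$, is fixed so that the lemmas of this
section hold.

\section{Packing the blocks of one color}\label{packing}

In this section, constants may depend on the system, on $L$ and, once these are
chosen, on $t_1,\dots,t_q$. They never depend on $R$.

\subsection{The shape of a block}

The interval $I(t)$ determines both the distance and the orientation of two
patches.

\begin{lem}\label{lock}
There is a $t_0$ such that the following holds uniformly for $t\ge t_0$. Let
$G,G'$ be regular patches with centers $z,z'$, all of whose mutual distances lie
in $I(t)$. Put $\varepsilon=\varepsilon(G)+\varepsilon(G')$. Then
$|z'-z|=t+O(\varepsilon)$, and $z'-z$ makes an angle $O(\varepsilon)$ with an
axis of $G$ and with an axis of $G'$.
\end{lem}
{\em Proof:}
Let $z=0$ and $z'=t+\delta>0$, so $|\delta|\le10L$. Let $e^{i\theta}$ and
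$e^{i\theta'}$ be axes of $G$ and $G'$ with
$\vartheta:=\max(|\theta|,|\theta'|)\le\pi/6$. Put
$\rho=M(2-\cos\theta-\cos\theta')$. For $s=\pm1$, the points
$e^{i\theta}(M+isL)$ and $z'+e^{i\theta'}(-M+isL)$ have distance at least
$\min I(t)-\varepsilon$. Their difference has imaginary part $O(\vartheta)$.
Taking real parts,
\[
\delta+\rho-L|\sin\theta-\sin\theta'|\ge-\varepsilon-O(\vartheta/t).
\]
The points $-e^{i\theta}(M+isL)$ and $z'+e^{i\theta'}(M+isL)$ have distance at
most $\max I(t)+\varepsilon$. Their difference has imaginary part
$2sL+O(\vartheta)$. So
\[
\delta-\rho+L|\sin\theta+\sin\theta'|\le2\varepsilon+O(\vartheta/t).
\]
Subtracting gives $2L\sin\vartheta-2\rho\le3\varepsilon+O(\vartheta/t)$. We have
$\rho\le2M\tan(\pi/12)\sin\vartheta$ and
$L-2M\tan(\pi/12)\ge0.07L-0.31>1$. Hence $\vartheta=O(\varepsilon)$ for large
$t$. The two inequalities then give $\delta=O(\varepsilon)$. \QED

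\medskip\noindent
We use the following theorem of Erd\H os and Fishburn \cite{EF}. A planar set
with at most three different distances has at most seven points. If it has seven,
it is a regular heptagon or a regular hexagon with its center.

\begin{lem}\label{coarse}
One can choose $n_1,\dots,n_q$, satisfying the conditions of admissibility and
$t_1\ge t_0$, so that for every admissible $n_0$:
\begin{itemize}
\item[(1)] A block $B$ has at most seven patches. If it has seven, they are a
{\em middle patch} and six {\em ring patches}. For $x$ in the middle patch, the
ring patches lie within $t_1/100$ of the points of $x+t_{s(B)}eU$, for some unit
vector $e$.
\item[(2)] If $B,B'$ are neighbors with seven patches each, then
$(s(B),s(B'))\in E_1$. For $x,x'$ in their middle patches, $|x'-x|$ is within
$t_1/100$ of $R$, and (1) holds for both blocks with $e=(x'-x)/|x'-x|$.
\end{itemize}
\end{lem}
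{\em Proof:}
Choose algebraically independent positive reals $\tau_1,\dots,\tau_q$ one after
the other. Call $\tau_a,\sqrt3\tau_a,2\tau_a$ the distances of level $a$. We
require that $\tau_{a+1}$ exceeds both $200\tau_a$ and the circumradius of every
non-degenerate triangle with sides of level at most $a$. For $n\to\infty$, choose
$n_a$ in the prescribed residue classes with $t_a=n\tau_a+O(1)$. We show that all
large $n$ work, by taking limits along arbitrary sequences of blocks.

\smallskip\noindent
(1) Choose one point in each patch, move one of these points to the origin and
divide by $n$. Along a subsequence we obtain a limit set $S$, all of whose
distances have a level. Let $a$ be the highest level which occurs. Suppose that
$x,y\in S$ have a distance of lower level. Distances of lower level define an
equivalence relation on $S$ with at least two classes. A point outside a class has
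the same distance from all points of that class, because different distances of
level $a$ differ by more than $2\tau_{a-1}$. By the condition on circumradii, no
class has three points. So all points except $x,y$ lie on the bisector of $xy$. No
two of them are equivalent, since their midpoint would be that of $xy$. So there
are at most three of them, and $S$ has at most five points.

If $S$ has at least seven points, it therefore uses only one level. The distances
of a regular heptagon are not in the ratio $1:\sqrt3:2$. By \cite{EF}, $S$ is
congruent to $\{0\}\cup\tau_aU$.

\smallskip\noindent
(2) Rotate so that $e=1$. Let $S,S'$ be the limit sets, centered at $0$, and let
$a,b$ be their levels. Let $s$ be the limit of $(|x'-x|-R)/n$. By (\ref{flat}),
every number $s+\mathrm{Re}\,p'-\mathrm{Re}\,p$ with $p\in S$ and $p'\in S'$
belongs to
\[
\{0\}\cup\bigcup_{a'}J\tau_{a'}\cup
\bigcup_{(a',b')\in E_1}(J\tau_{a'}+J\tau_{b'}).
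\]
We regard the elements of this set as linear forms in $\tau_1,\dots,\tau_q$.
Their coefficients lie in $J\cup\{0\}$. The real parts of $S$ are
$0,\pm x_1,\pm x_2,\pm x_3$, where $x_1^2+x_2^2+x_3^2=\frac32\tau_a^2$. Each $x_j$
is a difference of two of the forms. Comparing the coefficients of
$\tau_1^2,\dots,\tau_q^2$ shows that $x_j\in\frac12\ZZ\tau_a$, and then that the
$|x_j|$ are $\tau_a,\frac12\tau_a,\frac12\tau_a$. So $S=\{0\}\cup\tau_aU$.
Similarly $S'=\{0\}\cup\tau_bU$.

If $a=b$, both $s\pm2\tau_a$ would be among the forms, which is impossible. So
$a\ne b$. As $s\pm\tau_a$ and $s\pm\tau_b$ are among the forms, $s$ involves
neither $\tau_a$ nor $\tau_b$. As $s+\tau_a+\tau_b$ is among them, $s=0$ and
$(a,b)\in E_1$. \QED

\medskip\noindent
Fix $n_1,\dots,n_q$ accordingly. Seen from a block, two of its neighbors make an
angle of at least $\pi/3-O(t_q/R)$. So there are at most six neighbors. If there
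are six, they lie within $O(t_q)$ of the vertices of a regular hexagon of side
$R$, and hence they form an induced cycle.

A block is {\em complete} if it has seven patches and six neighbors. Put
$\Theta(B)=1$ if $B$ or one of its neighbors is not complete. Otherwise let
$\Theta(B)=\min(1,\sum_G\Delta(G))$, where $G$ runs through the patches of $B$ and
of its neighbors.

Every block gets two reference points. If $B$ consists of seven regular patches,
$z^0(B)$ is the center of the middle patch and $z^1(B)$ is the mean of the centers
of the ring patches. Otherwise both are an arbitrary point of $B$.

\begin{lem}\label{fine}
Let $\Theta=\Theta(B)<1$. There are unit vectors $e_0,e_1$ such that, up to errors
$O(\Theta)$:
\begin{itemize}
\item[(1)] For $j=0,1$, the points $z^j(B')$ of the neighbors $B'$ form the set
$z^j(B)+Re_jU$.
\item[(2)] If $B'$ is $B$ or a neighbor of $B$, the centers of its ring patches
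form the set $z^1(B')+t_{s(B')}e_1U$.
\end{itemize}
\end{lem}
{\em Proof:}
Both statements hold with errors $O(t_q)$, so we may assume that $\Theta$ is
smaller than a suitable constant. All patches of the seven blocks are regular. The
different numbers $R$, $R+xt_a$, $R+xt_a+yt_b$ in the definition of $A_3$ are more
than $t_1/4$ apart. So Lemma~\ref{coarse}(2) determines, for any two patches of
neighboring blocks, which interval of $A_3$ contains their distances. For the
middle patches it is $I(R)$. For the closest ring patches of blocks with symbols
$a,b$ it is $I(R-t_a-t_b)$.

We claim that, in each of the seven blocks, consecutive ring patches have all
their distances in $I(t_a)$, where $a$ is the symbol of the block. The block has
two neighbors with seven patches whose directions $e,e'$ make an angle
$\pi/3+O(t_q/R)$. Let $x,y$ be points of consecutive ring patches, and let $v$ be
the vector in $t_aeU$ nearest to $y-x$. Take a point in a ring patch of the first
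neighbor. Its distances from $x$ and from $y$ are prescribed by $A_3$ up to $5L$.
Subtracting them and using (\ref{flat}) gives
$|\langle e,y-x-v\rangle|\le11L$. The second neighbor gives the same bound for
$e'$, since $t_q^2/R$ is negligible. Hence $|y-x-v|\le30L$. The only allowed
distances within $30L$ of $t_a$ are those in $I(t_a)$, which proves the claim.

Apply Lemma~\ref{lock} to consecutive ring patches. Up to $O(\Theta)$, the six
patches of a ring have the same axes, and consecutive centers differ by $t_a$
times an axis. Lemma~\ref{coarse}(1) determines which axis this is. So, up to
$O(\Theta)$, the centers form a regular hexagon of side $t_a$ whose radii point
along the axes.

Now take two of the seven blocks which are neighbors. Lemma~\ref{lock} for the
middle patches shows that their points $z^0$ have distance $R+O(\Theta)$. Next
apply it to the closest ring patches. It shows that the difference of the points
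$z^1$ is a sum of three vectors of lengths $t_a$, $R-t_a-t_b$ and $t_b$ which
point along a common axis, where lengths and directions have errors $O(\Theta)$.
So this difference has length $R+O(\Theta)$, and it makes an angle $O(\Theta)$
with a radius of each of the two rings. Thus, for $j=0,1$, the six triangles
around $z^j(B)$ have sides $R+O(\Theta)$. This gives (1), and the statement about
angles gives (2). \QED

\subsection{The room needed by a block}

For $j=0,1$, let $V^j(B)$ be the set of points within $0.7R$ of $z^j(B)$ which are
strictly closer to $z^j(B)$ than to $z^j(B')$, for all other blocks $B'$ of the
same color. Only the neighbors of $B$ affect this set. Define the function
\[
\mu_B=\frac{{\bf 1}_{V^0(B)}+6\cdot{\bf 1}_{V^1(B)}}{hR^2}
-\frac1{19h}\sum_{C\subseteq B}{\bf 1}_{P^\circ_C}.
\]
For a fixed color and a fixed $j$ the sets $V^j(B)$ are disjoint, while the sets
$P^\circ_C$ partition the plane. Since $k=R^2/133$, summing over the blocks of all
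colors gives
\begin{equation}\label{balance}
\sum_B\mu_B(x)\le\frac{7k}{hR^2}-\frac1{19h}=0\qquad\text{for all }x .
\end{equation}

\begin{lem}\label{stage2}
There is a $c_0>0$ such that the following holds for all large $R$. Let $w$ be
positive summable weights on the blocks, with $w(B)\le2w(B')$ whenever
$|z^0(B)-z^0(B')|\le2R$. Then
$\sum_Bw(B)\int\mu_B\ge c_0\sum_Bw(B)\Theta(B)$.
\end{lem}
{\em Proof:}
Let $v^j=|V^j(B)|/(hR^2)$. Let $\sur(B)$ be $v^0+6v^1$ minus the number of
patches of $B$. Then
\[
\int\mu_B=\sur(B)+\frac1{19h}\sum_{G\subseteq B}\loss(G).
\]
Each neighbor removes a cap of area $\frac16(\frac\pi3-h)R^2+O(R)$ from the disk
of radius $\sigma R$ around $z^j(B)$. If there are $m\le6$ neighbors, this gives
$v^j\ge1+0.034\,(6-m)-O(1/R)$. So for large $R$ we have $\sur(B)\ge\frac15$ if $B$
is not complete, and $\sur(B)\ge-O(1/R)$ in all cases.

If $\Theta(B)<1$, then by Lemma~\ref{fine}(1) the set $V^j(B)$ differs by area
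$O(R\,\Theta(B))$ from a regular hexagon of width $R$ with center $z^j(B)$. Hence
$\sur(B)\ge-O(\Theta(B)/R)$ for every complete block.

Give each patch the weight of its block. Let $S$ be $\sum_Gw(G)\Delta(G)$ plus the
total weight of the blocks which are not complete. By Lemma~\ref{stage1}, there is
a $c>0$ such that
\[
\sum_Bw(B)\int\mu_B\ge cS-O(1/R)\sum_Bw(B)\Theta(B).
\]
A block has at most six neighbors, so $\sum_Bw(B)\Theta(B)\le13S$. \QED

\section{Rigidity and undecidability}\label{undecidability}

Fix an admissible $n_0$ for which Lemma~\ref{stage2} holds. Constants may now
depend on the whole tuple. To exclude even a single defect, we integrate
(\ref{balance}) against a weight which is almost harmonic. We write $\nabla^2$ for
the Laplacian, $\|\partial^j\varphi\|$ for the largest absolute value of a partial
derivative of order $j$, and $z_B$ for $z^0(B)$.

\begin{lem}\label{weight}
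For every $\delta>0$ there is a smooth, positive, integrable function $\varphi$
with $\varphi(0)=1$ and
$\|\partial\varphi\|,\|\partial^2\varphi\|\le\delta\varphi$, such that
\[
\sum_B\Big(|\nabla^2\varphi(z_B)|
+\sup_{|x-z_B|\le R}\|\partial^3\varphi(x)\|\Big)\le\delta .
\]
\end{lem}
{\em Proof:}
For $0<\alpha\le1\le s$ let $\psi(x)=(1+|x|^2)^{-\alpha}(1+|x|^2/s^2)^{-2}$.
Uniformly in $\alpha$ and $s$ we have
$\|\partial^j\psi(x)\|=O(\psi(x)(1+|x|)^{-j})$ for $j\le3$. By dominated
convergence,
\[
\lim_{s\to\infty}\int|\nabla^2\psi|
=\int\frac{4\alpha\,\big|1-\alpha|x|^2\big|}{(1+|x|^2)^{\alpha+2}}\,dx
\le8\pi\alpha .
\]
Put $\varphi(x)=\psi(x/\rho)$ with $\rho\ge R$. Its first two derivatives are
$O(\varphi/\rho)$, its third derivatives are $O((\rho+|x|)^{-3})$, and
$\int|\nabla^2\varphi|=\int|\nabla^2\psi|$. A unit disk contains $O(1)$ of the
points $z_B$. Comparing $|\nabla^2\varphi(z_B)|$ with its mean over the unit disk
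around $z_B$, we see that the sum is $O(\int|\nabla^2\psi|+1/\rho)$. Choose
$\alpha$ small, then $s$ large, then $\rho$ large. \QED

\medskip\noindent
{\em Proof of Theorem~\ref{rigidity}:}
The functions $\mu_B$ are uniformly bounded, and $\mu_B$ vanishes outside the disk
of radius $R$ around $z_B$. Let $\ell$ be a harmonic polynomial of degree at most
two in the coordinates of $x-z_B$, with coefficients bounded by $1$. We claim that
\begin{equation}\label{moments}
\int\ell\,\mu_B=O(\Theta(B)).
\end{equation}
This is clear if $\Theta(B)=1$, so let $\Theta(B)<1$. The mean of $\ell$ over a
set with six-fold rotational symmetry is its value at the center. Up to area
$O(\Theta(B))$, the sets $V^j(B)$ are regular hexagons, and the sets $P^\circ_C$
of a patch form a copy of $G_0$. So, up to $O(\Theta(B))$, the integral is
$\ell(z^0(B))+6\ell(z^1(B))$ minus the sum of the values of $\ell$ at the seven
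patch centers. The middle patch cancels the first term. By Lemma~\ref{fine}(2),
the ring cancels the second term up to $O(\Theta(B))$. This proves
(\ref{moments}).

Let $B_0$ be any block, and translate so that $z_{B_0}=0$. Take $\varphi$ from
Lemma~\ref{weight} and put $w(B)=\varphi(z_B)$. For small $\delta$ these weights
satisfy the hypotheses of Lemma~\ref{stage2}. On the support of $\mu_B$, Taylor's
formula reads
\[
\varphi(x)=w(B)+\ell_B(x)+\tfrac14\nabla^2\varphi(z_B)\,|x-z_B|^2
+O\Big(\sup_{|y-z_B|\le R}\|\partial^3\varphi(y)\|\Big),
\]
where $\ell_B$ is harmonic of degree at most two, with coefficients
$O(\delta w(B))$. From (\ref{balance}), (\ref{moments}) and Lemmas~\ref{stage2}
and~\ref{weight} we obtain
\[
0\ge\sum_B\int\varphi\,\mu_B\ge(c_0-O(\delta))\sum_Bw(B)\Theta(B)-O(\delta).
\]
All sums converge absolutely. Since $w(B_0)=1$ and $\delta$ is arbitrary,
$\Theta(B_0)=0$.

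So all blocks are complete, all patches are regular, and Lemma~\ref{fine} holds
without errors. The disks exist by Lemma~\ref{honeycomb}(2). The neighbors of a
block form an induced cycle, and the condition on $E_1$ holds by
Lemma~\ref{coarse}(2). Finally, let $B',B''$ be two steps apart on such a cycle,
with symbols $a,b$. The vector $z^1(B'')-z^1(B')$ has length $\sqrt3R$ and makes
an angle $\pi/6$ with some $v\in e_1U$. The points $z^1(B')-t_av$ and
$z^1(B'')+t_bv$ are patch centers, so they lie in $B'$ and $B''$. By
(\ref{flat}), their distance differs from $\sqrt3R+\frac{\sqrt3}2(t_a+t_b)$ by
less than $1$. It lies in $A_4$, so $(a,b)\in E_2$. \QED

\medskip\noindent
The tuple in Theorem~\ref{rigidity} was found by limit arguments, and $D$ is
infinite. A search for a finite certificate deals with both points.

\medskip\noindent
{\em Proof of Theorem~\ref{main}:}
Compute the system of Lemma~\ref{system}. Let $Z=\frac1{10}\ZZ^2$, and let $Z_0$
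be the set of points of $Z$ within $2R$ of the origin. A {\em certificate}
consists of an admissible tuple and a finite set $F$ with
$Z_0\subseteq F\subseteq\QQ^2$ which has the following property. For every
$k$-coloring of $F$ avoiding $D$, if $X$ is the color class of $0$, then the block
of $0$ in $X\cap Z_0$ is sound. This property is decidable. Note that if $X$
avoids $D$ and contains $0$, then the block of $0$ in $X\cap Z$ and all its
neighbors lie in $Z_0$.

A certificate exists. Take the tuple of Theorem~\ref{rigidity} and a $k$-coloring
of $\QQ^2$ avoiding $D$. The closures of the color classes cover the plane, and
they avoid $D$ because $D$ is open. Let $X$ be a color class. Every disk of radius
$\frac14$ meets $Z$, so every patch of $\overline X$ meets $X\cap Z$. Hence the
blocks of $X\cap Z$ correspond to those of $\overline X$, with the same neighbors
and the same symbols, and they are all sound. By compactness (K\"onig's lemma),
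some finite $F$ has the required property.

The algorithm enumerates tuples and sets $F$ until it finds a certificate. Let
$D_0$ be the set of distances in $F$ which belong to $D$. Choose a rational
$\epsilon>0$ such that $[t\pm\epsilon]\subseteq D$ for all $t\in D_0$. Statement
(2) follows from Lemmas~\ref{system} and~\ref{complete}, because the latter holds
for every admissible tuple.

Now consider a $k$-coloring of the plane which avoids $D_0$. It avoids $D$ on
every translate of $F$. Since $D\subseteq(0,2R)$, it also avoids $D$ on $Z$.
Applying the certificate to $F+x$ for all $x\in Z$, we find that all blocks of all
color classes in $Z$ are sound. Take a connected component of the neighbor graph
of a non-empty class, and fill each of its triangles with a unit equilateral
triangle. The neighbors of each vertex form a cycle of length six, so the result
is a complete flat surface. Its universal cover is the plane, triangulated by
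$\TT$. Pulling back the symbols gives a solution of the system, because two points
of $\TT$ at distance $\sqrt3$ are two steps apart on the cycle around a common
neighbor. So $W$ tiles $\ZZ^2$, which proves (3).

If a coloring avoiding $D_0$ used fewer than $k$ colors, we could give the origin
a color of its own. Its block would then have no neighbors, contradicting the
certificate. This proves (1). Finally, multiplying all lengths by a common
denominator of the coordinates in $F$ turns the elements of $D_0$ into square
roots of integers. \QED

\begin{cor}\label{cor:chi}
Let $D$ range over the finite sets of square roots of positive integers, or over
the finite unions of closed intervals with positive integer endpoints.
\begin{itemize}
\item[(1)] The set of pairs $(D,k)$ with $\chi(D)\le k$ is $\Pi^0_1$-complete. It
remains undecidable if only measurable colorings are admitted.
\item[(2)] If ZFC is consistent, some true statement $\chi(D)\le k$ is not
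provable in ZFC.
\end{itemize}
\end{cor}
{\em Proof:}
By \cite{dBE}, $\chi(D)>k$ iff, for some $n$, there are $n$ points without a
$k$-coloring avoiding $D$. For each $n$ this is a sentence of the decidable theory
of real closed fields. So the set in (1) is $\Pi^0_1$. Hardness follows from
Theorem~\ref{main}, whose colorings are measurable. For intervals, enclose each
element of $D_0$ in a rational interval of length at most $\epsilon$, and rescale.
For (2), note that ZFC refutes every false statement $\chi(D)\le k$. If it were
consistent and proved all the true ones, a search for proofs would decide the
problem. \QED

\subsection{Application: Symbol elimination and class inclusion}

\begin{cor}\label{cor:soqe}
Let $d$ be the Euclidean distance in the plane.
\begin{itemize}
\item[(1)] Given $k$, $m$ and integer values $\overline r$ of the parameters, it
is undecidable whether the plane satisfies $\exists P_1\dots P_k\,N_{k,m}$, or
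equivalently whether all graphs in ${\bf C}(\overline r)$ are $k$-colorable.
\item[(2)] No algorithm computes, from $k$ and $m$, a formula of the theory of
real closed fields which defines the set of parameter values for which the plane
satisfies $\exists P_1\dots P_k\,N_{k,m}$.
\item[(3)] In the cases where the inclusion in (1) fails, the number of nodes of a
smallest counterexample is not bounded by any computable function of $k$ and
$\overline r$.
\end{itemize}
\end{cor}
{\em Proof:}
Part (1) restates Corollary~\ref{cor:chi}(1) for intervals. An algorithm as in
(2), or a bound as in (3), would reduce (1) to the theory of real closed fields.
\QED

\medskip\noindent
In particular, there is no effective method which represents the saturations of
all the sets $N_{k,m}$ in a formalism where truth in the Euclidean plane, for
integer parameter values, is decidable. This limits what the techniques based on
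constrained Horn clauses and acceleration in \cite{PMS} can achieve in that model.

\section{Conclusions}\label{conclusions}

We proved that the chromatic number of the plane cannot be computed from a finite
list of forbidden distances. The proof compares the area which the cells of a
color can cover with the room which its blocks need. Both estimates are sharp and
linear in the deviation from the intended structure, so they force every coloring
with the critical number of colors to encode a tiling. As a consequence,
second-order symbol elimination over the Euclidean plane is not effective even for
the clauses of channel assignment.

The number of colors and the number of distances are unbounded in the reduction,
and the proof gives no explicit bounds for them. In particular it says nothing
about the value of $\chi(\{1\})$. We leave open whether the problem is undecidable
for a fixed number of colors, for a fixed number of distances, or for finite sets
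of integer distances. The honeycomb and the weight in Lemma~\ref{weight} are
specific to the plane, so higher dimensions would need further arguments.

\end{document}
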